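# Testing Almost Stochastic Dominance and Any Monotone Hypothesis on Independent Samples, within a Logarithm of the Two-Point Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk aware benchmarks compare models through violation ratios of stochastic dominance, whose significance is assessed asymptotically. We develop a finite-sample theory that uses only the monotonicity of these ratios in the score distributions. For scores in $[0,1]$ that are i.i.d. across prompts, one empirical likelihood region yields simultaneous confidence intervals for *all* monotone functionals, with no smoothness or convexity assumption and under any dependence between models.

For a fixed number of independently sampled models, the associated test is nearly optimal at every alternative. If the truth is at a small Bhattacharyya distance $\Delta$ from a monotone null, the test reaches both error probabilities $\alpha$ with $O(\Delta^{-1}(\log\frac1\alpha+\log\frac1\Delta))$ prompts. A test designed with knowledge of the truth needs at least $\frac12\Delta^{-1}\log\frac1{4\alpha}$. The extra logarithm is necessary over the class of monotone nulls. Up to iterated logarithms, it is necessary already for the first and second order violation ratios at any threshold below $1/2$. For paired samples, we show that a comparable guarantee in terms of the joint law is impossible.

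## 1 Introduction

Language models with similar average scores can differ greatly in how badly they fail. Nitsure et al. (2024) therefore rank models by the full distribution of a portfolio of metrics. They use the violation ratio of first order dominance (del Barrio et al., 2018; Ulmer et al., 2022), a second order analogue, and one-versus-all averages of both. Significance is obtained from central limit theorems and a bootstrap variance.

Using such a ranking as a certificate raises three requirements:

1. ***Validity.*** The error probability should be controlled at the sample size actually used, including when a rare failure is absent from the test set.
2. ***Generality.*** Users choose different risk measures, often after seeing the data. These measures need not be smooth or convex.
3. ***Efficiency.*** The procedure should use few prompts for the models at hand, and not only for the hardest possible models.

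Our contributions address these requirements for bounded scores that are i.i.d. across prompts.

1. ***A Likelihood Inequality for Ordered Scores (Section 3).*** An empirical likelihood region contains no continuous law, so it generally misses the truth. We show that at radius $O(\log(n/\alpha)/n)$ it contains, with probability $1-\alpha$, one law above the truth and one below it. This suffices to cover every monotone functional.
2. ***Near-Optimality at Every Instance (Section 3).*** For a fixed number of independently sampled models, an arbitrary monotone null is at most logarithmically harder to reject than its single closest member. Known general results of this kind rely on convexity (Le Cam, 1973; Donoho and Liu, 1991).
3. ***Finite-Sample Benchmarking (Section 4).*** We obtain simultaneous tests of almost and relative dominance and a closed-form version. With the metric normalizations fixed in advance, we also obtain guarantees that are uniform in the portfolio weights.
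4. ***Lower Bounds (Section 5).*** The logarithm cannot be removed in general. For either violation ratio with a threshold below $1/2$, a factor $(\log n)^{1-o(1)}$ remains necessary.

Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Stochastic Dominance and Monotone Functionals

**Dominance and Violation Ratios.** Score laws live on $[0,1]$ and are identified with their CDFs. We write $F\succcurlyeq G$ for first order dominance, that is, $F(s)\le G(s)$ for all $s$. Let $F^{(-1)}$ be the quantile function and $F^{(-2)}(p)=\int_0^pF^{(-1)}$. For $\ell\in\{1,2\}$, the violation ratio is
$$
\varepsilon^{(\ell)}(F,G)=\frac{\|h_-\|_2^2}{\|h\|_2^2},\qquad h=F^{(-\ell)}-G^{(-\ell)},
$$
with the value $1/2$ when $F=G$. The norm $\|h\|_2$ is the Wasserstein distance $\mathsf W_2$ for $\ell=1$ and is denoted $d_{IQ}$ for $\ell=2$. Certifying almost dominance at threshold $\tau\in(0,1/2]$ means rejecting $\varepsilon^{(\ell)}\ge\tau$. This null is equivalent to
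$$
\Psi(F,G):=\tau\|h_+\|_2^2-(1-\tau)\|h_-\|_2^2\le0. \tag{1}
$$

**Definition 2.1 (Monotonicity).** A functional $T(F_1,\dots,F_k)$ is *monotone* if it is nondecreasing or nonincreasing for $\succcurlyeq$ in each argument, with a fixed direction per argument. A null hypothesis $\mathcal H$, which is a set of $k$-tuples of laws, is *monotone* if its indicator is.

Raising $F$ or lowering $G$ raises $h$ pointwise, so both violation ratios are monotone. So are the one-versus-all ratios $\varepsilon_i^{(\ell)}=\frac1{k-1}\sum_{j\ne i}\varepsilon^{(\ell)}(F_i,F_j)$, quantiles, tail values at risk, and all mean–risk scores consistent with second order dominance.

**Divergences.** Besides $\mathrm{KL}$, we use the Bhattacharyya and squared Hellinger distances
$$
B(F,G)=-\log\!\int\!\sqrt{dF\,dG},\qquad H^2(F,G)=1-\!\int\!\sqrt{dF\,dG}\le B(F,G).
$$
For tuples, $\mathrm{KL}$ and $B$ are summed over coordinates. None of these quantities increases when a Markov kernel is applied to both laws, and $H$ is a metric. Jensen's inequality gives, for every law $R$,
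$$
2B(F,G)\le \mathrm{KL}(R\|F)+\mathrm{KL}(R\|G). \tag{2}
$$
If a functional is not measurable, our guarantees are understood in inner probability.

**The Bootstrap at Finite Samples.** Let $G=\delta_{1/2}$ and $F=q\delta_0+(1-q)\delta_{1/2+q^2}$. Both violation ratios tend to $1$ as $q\to0$. With probability $(1-q)^n$, however, the empirical ratios and all their bootstrap replicates equal $0$. The bootstrap test therefore has worst-case size $1$ at every $n$. This is compatible with limit theorems for a fixed regular pair.

## 3 Testing Monotone Hypotheses

For each model $i$ we observe $n$ i.i.d. scores with law $F_i$ and empirical law $\hat F_i$. Set
$$
L_n=2+\log n .
$$
The following result, for a single model, is proved in Appendix B.

**Theorem 3.1 (Likelihood Inequality for Ordered Scores).** For every law $F$ and every $n$, there are random finitely supported laws $G^-\preccurlyeq F\preccurlyeq G^+$, carried by the support of $F$, such that $\Lambda^\pm=n\,\mathrm{KL}(\hat F\|G^\pm)$ satisfy
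$$
\mathbb E\,e^{\beta\Lambda^\pm}\le\exp\Big(\frac{\beta L_n}{1-\beta}\Big),\qquad 0\le\beta<1 .
$$
Consequently, $\mathbb P(\Lambda^\pm\ge y)\le\exp\big(-(\sqrt y-\sqrt{L_n})_+^2\big)$ for all $y\ge0$.

The laws $G^\pm$ depend on $F$ and appear only in the analysis.

**Confidence Intervals.** Let $t=\big(\sqrt{L_n}+\sqrt{\log(2k/\alpha)}\big)^2$, and define
$$
\mathcal B=\{G: \mathrm{KL}(\hat F_i\|G_i)\le t/n\ \ \forall i\},\qquad
\mathcal N=\{G: B(F_i,G_i)\le t/n\ \ \forall i\}.
$$
The region $\mathcal B$ is determined by the data, while $\mathcal N$ is a deterministic neighborhood of the truth.

**Theorem 3.2 (Simultaneous Intervals).**

(a) Under any dependence between models, with probability at least $1-\alpha$, every monotone $T$ satisfies
$$
\inf_{\mathcal N}T\ \le\ \inf_{\mathcal B}T\ \le\ T(F)\ \le\ \sup_{\mathcal B}T\ \le\ \sup_{\mathcal N}T .
$$

(b) Suppose the models are sampled independently. Let $\hat T$ be any lower confidence bound for $T$ with coverage $1-\alpha$ at all tuples of laws. If $nB(F,G)<\frac12\log\frac1{4\alpha}$, then $\mathbb P_F(\hat T\le T(G))>\alpha$. The symmetric statement holds for upper bounds.

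Part (b) is the classical two-point bound. It says that no valid method reliably excludes the values that $T$ takes within distance of order $\log(1/\alpha)/n$ of the truth. By (a), our interval stays between the extreme values taken within distance of order $\log(kn/\alpha)/n$ per model. Replacing $\alpha$ by $\alpha/(n(n+1))$ makes (a) hold for all $n$ at once, so evaluation may be stopped adaptively.

**Tests.** For a monotone null $\mathcal H$ and independently sampled models, reject when
$$
\inf_{G\in\mathcal H}n\,\mathrm{KL}(\hat F\|G)>t_*:=\big(\sqrt{kL_n}+\sqrt{\log(1/\alpha)}\big)^2 . \tag{3}
$$
Define the distance to the null and the Hoeffding exponent by
$$
\Delta(F)=\inf_{G\in\mathcal H}B(F,G),\qquad
E_F(r)=\inf\{\mathrm{KL}(R\|F):\ \mathrm{KL}(R\|G)\le r\text{ for some }G\in\mathcal H\}.
$$

**Theorem 3.3 (Near-Optimality at Every Alternative).** Let $\mathcal H$ be monotone and let the $k$ samples be independent. The test (3) has level $\alpha$ for every $n$. Fix $F$ with $0<\Delta=\Delta(F)<\infty$.

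(a) The test has power at least $1-\alpha$ at $F$ whenever $n\Delta>t_*$, and in particular whenever
$$
n>\frac4\Delta\Big(\log\frac1\alpha+k\log\frac{4ek}\Delta\Big).
$$

(b) Every level-$\alpha$ test with power at least $1-\alpha$ at $F$ has $n\ge\frac1{2\Delta}\log\frac1{4\alpha}$.

(c) Let $\alpha=e^{-nr_0}$, where $E_F$ is finite and continuous at $r_0>0$. The type II error of (3) at $F$ is $e^{-nE_F(r_0)+o(n)}$. No sequence of tests with these levels has a larger exponent.

The test (3) is the same for all alternatives, whereas its competitors in (b) and (c) may be tailored to $F$. Theorems 3.2 and 3.3 are proved in Appendix C.

## 4 Finite-Sample Risk Aware Benchmarking

**Setup.** The score may be a single metric or a portfolio of metrics. Any normalization, such as a pooled CDF, must be fixed in advance or estimated on separate prompts, so that the scores are i.i.d. All models may be evaluated on the same prompts. Proofs for this section are in Appendix D.

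**Multiple Models Comparison.** Declare that model $i$ almost dominates model $j$ if $\sup_{\mathcal B}\varepsilon^{(\ell)}(G_i,G_j)<\tau$. Declare that it relatively dominates model $j$ if $\sup_{\mathcal B}\varepsilon^{(\ell)}_i<\inf_{\mathcal B}\varepsilon^{(\ell)}_j$.

**Corollary 4.1 (Almost and Relative Dominance).** With probability at least $1-\alpha$, all these declarations are correct, for all pairs, both orders and all $\tau\le1/2$. On the same event, a pair with ratio $\varepsilon<\tau$ is certified as soon as
$$
n>\frac{32\,t}{(\tau-\varepsilon)^2\,\mathsf W_2^4}\quad(\ell=1),
\qquad
n>\frac{8\,t}{(\tau-\varepsilon)^2\,d_{IQ}^2}\quad(\ell=2).
$$

For $k\ge3$, the difference $\varepsilon_i^{(\ell)}-\varepsilon_j^{(\ell)}$ need not be monotone in the other models. We claim validity, but not optimality, for the test of its sign.

**A Closed-Form Version.** Optimizing over $\mathcal B$ may be a nonconvex problem. At the cost of one more logarithm, two evaluations of $T$ suffice. For real $s$, define a law $F^{[s]}$ by
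$$
F^{[s]}(x)=\sin^2\big(\arcsin\sqrt{F(x)}+s\big),\qquad 0\le x<1,
$$
where the angle is clipped to $[0,\pi/2]$.

**Proposition 4.2 (Plug-In Intervals).** Suppose $t\le n/4$ and put $\delta=\sqrt{t/n}$. With probability at least $1-\alpha$, for all $i$,
$$
F_i^{[2\delta]}\preccurlyeq\hat F_i^{[\delta]}\preccurlyeq F_i\preccurlyeq\hat F_i^{[-\delta]}\preccurlyeq F_i^{[-2\delta]}.
$$
Moreover, $H^2(F_i^{[\pm2\delta]},F_i)\le\frac{2t}n\log\frac{4n}t$.

Evaluating $T$ at the unfavorable and at the favorable choices of $\hat F_i^{[\pm\delta]}$ therefore gives a valid interval. Its width is controlled as in Theorem 3.2, with this larger radius.

**All Portfolio Weights.** Suppose each output has $N$ normalized metrics $Z\in(0,1]^N$. For a probability vector $\lambda$, let $F_{i,\lambda}$ be the law of the portfolio $\prod_jZ_j^{\lambda_j}$ of model $i$.

**Theorem 4.3 (Uniformity in the Weights).** There is a universal constant $C$ with the following property. Let $s=C\big(N\log(n+1)+\log(k/\alpha)\big)/n$. With probability at least $1-\alpha$, the inequalities of Theorem 3.2(a) hold at $F=(F_{i,\lambda})_i$ for all $\lambda$ and all monotone $T$, with
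$$
\mathcal B=\{G:H^2(\hat F_{i,\lambda},G_i)\le s\ \forall i\},\qquad
\mathcal N=\{G:H^2(F_{i,\lambda},G_i)\le 4s\ \forall i\}.
$$

## 5 Lower Bounds

For fixed $\alpha$ and $k$, Theorem 3.3 gives power at distance $C\log n/n$ from the null, while the two-point bound only excludes distance $c/n$. The next result, proved in Appendix E, shows that the larger scale is the correct one in general. Call a sequence of sets of alternatives *undetectable* if, for every sequence of level-$\alpha$ tests, the infimum of the power over these sets is at most $\alpha+o(1)$.

**Theorem 5.1 (Necessity of the Logarithm).** Fix $\alpha\in(0,1)$. Below, $c>0$ is universal and $c_\tau>0$ depends only on $\tau$.

(a) There are monotone nulls $\mathcal H_n$ for one model such that the alternatives with $\Delta\ge c\log n/n$ are undetectable.

(b) Let $\ell\in\{1,2\}$ and $\tau\in(0,1/2)$. For the null $\varepsilon^{(\ell)}\ge\tau$ and two independent samples, the alternatives with
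$$
\Delta\ge\frac{c_\tau\log n}{n\,(\log\log n)^{4\ell}}
$$
are undetectable.

(c) Suppose that $n$ i.i.d. pairs are observed. There are monotone nulls $\mathcal H_n$ on the two marginals such that the joint laws at Bhattacharyya distance at least $c\,n^{-2/3}$ from every null joint law are undetectable.

Part (c) explains why our optimality statements concern independent samples. Measured against the joint law, every procedure loses a factor of order at least $n^{1/3}$ on some monotone null.

## 6 Conclusion

For real-valued scores, monotonicity alone gives finite-sample inference. With a fixed number of independent samples, it also brings the sample size within a logarithm of the two-point bound, and that logarithm is necessary in general. Two questions remain open: whether the optimization over $\mathcal B$ can be done efficiently for violation ratios, and how much pairing helps for these particular functionals.

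## Impact Statement

These results allow comparative claims about model risk to carry a stated error probability. The guarantees concern the sampled prompt distribution and the chosen metrics. They do not cover distribution shift or harms that the metrics miss.

## References

- Agrawal, S., Koolen, W., and Juneja, S. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.
- Anderson, T. W. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. ISI*, 1969.
- Arnold, S., Choe, Y. J., Scarsini, M., and Tsetlin, I. Betting on bets: anytime-valid tests for stochastic dominance. arXiv:2604.21851, 2026.
- Baíllo, A., Cárcamo, J., and Mora-Corral, C. Tests for almost stochastic dominance. arXiv:2403.15258, 2024.
- Cai, T. and Low, M. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
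- Compton, S. and Valiant, G. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.
- del Barrio, E., Cuesta-Albertos, J., and Matrán, C. An optimal transportation approach for assessing almost stochastic order. arXiv:1705.01788; published 2018.
- Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- Groeneboom, P. and Pyke, R. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.*, 1983.
- Hoeffding, W. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 1965.
- Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
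- Light, B. Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560, 2026.
- Nitsure, A., Mroueh, Y., et al. Risk aware benchmarking of large language models. *ICML*, 2024. arXiv:2310.07132.
- Owen, A. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 1988.
- Owen, A. Nonparametric likelihood confidence bands for a distribution function. *JASA*, 1995.
- Rioux, G., Nitsure, A., Rigotti, M., Greenewald, K., and Mroueh, Y. Multivariate stochastic dominance via optimal transport and applications to models benchmarking. arXiv:2406.06425, 2024.
- Robertson, T. and Wright, F. Likelihood ratio tests for and against a stochastic ordering between multinomial populations. *Ann. Statist.*, 1981.
- Snell, J., Zollo, T., Deng, Z., Pitassi, T., and Zemel, R. Quantile risk control. *ICLR*, 2023.
- Song, X. and Sun, Z. Almost dominance: inference and application. arXiv:2312.02288, 2023.
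- Sparre Andersen, E. On the fluctuations of sums of random variables II. *Math. Scand.*, 1954.
- Spitzer, F. A combinatorial lemma and its application to probability theory. *Trans. AMS*, 1956.
- Wyner, A. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

---

# Supplementary Material

## A Related Works

**Dominance Testing.** Inference for violation ratios has relied on limit theorems and the bootstrap (del Barrio et al., 2018; Song and Sun, 2023; Baíllo et al., 2024; Nitsure et al., 2024; Rioux et al., 2024). Arnold et al. (2026) give anytime-valid tests for stochastic dominance, and Light (2026) gives finite-sample guarantees for particular multivariate relaxations. Inserting a confidence band into a monotone functional is a known route to validity (Anderson, 1969; Snell et al., 2023), and likelihood bands appear in Owen (1995). The addition in Proposition 4.2 is the Hellinger bound on the edges of the band.

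**Empirical Likelihood and Optimality.** The statistic in (3) is that of Hoeffding (1965) and Owen (1988). Hoeffding proved its large-deviation optimality on finite alphabets. Finite-sample calibrations for specific functionals, including the mean and CVaR, use finite-dimensional duals (Agrawal et al., 2021). The two-point bound is attainable for convex hypotheses and for linear functionals on convex classes (Le Cam, 1973; Donoho and Liu, 1991). Compton and Valiant (2025) study its attainability in location estimation. To our knowledge, no such result was available for arbitrary monotone hypotheses.

**Techniques.** The decomposition of a convex minorant in Appendix B is due to Sparre Andersen (1954) and Spitzer (1956). Groeneboom and Pyke (1983) derived limit laws with $\log n$ scaling for statistics of such minorants, and Robertson and Wright (1981) studied the corresponding multinomial likelihood ratio. Appendix E uses soft covering (Wyner, 1975) and moment matching (Lepski et al., 1999; Cai and Low, 2011).

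## B Proof of Theorem 3.1

By the reflection $x\mapsto1-x$, it suffices to construct $G^+$.

**Construction.** Enlarging the probability space if necessary, write the observations as $F^{(-1)}(U_j)$ with $U_j$ i.i.d. uniform. Let $W$ be the greatest convex minorant of $j\mapsto U_{(j)}$ on $\{0,\dots,n\}$, where $U_{(0)}=0$. Its increments $w_j=W_j-W_{j-1}$ are positive.

Put mass $w_j$ at $U_{(j)}$ and the remaining mass at $1$. Since $W_j\le U_{(j)}$, this law dominates the uniform law. Let $G^+$ be its image under $F^{(-1)}$. Then $G^+\succcurlyeq F$, its support lies in that of $F$, and data processing gives
$$
\Lambda^+\le-\sum_{j=1}^n\log(nw_j).
$$

To bound the law of the right side, represent $U_{(j)}$ as $S_j/S_{n+1}$, where $S_j=\xi_1+\dots+\xi_j$ and the $\xi_j$ are independent standard exponentials. Suppose the faces of the convex minorant of $(S_j)_{0\le j\le n}$ have lengths $m_1,\dots,m_r$ and rises $Y_1,\dots,Y_r$. On face $i$ we have $w_j=Y_i/(m_iS_{n+1})$. Also,
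$$
n\log(S_{n+1}/n)\le S_{n+1}-n=\xi_{n+1}+\sum_i(Y_i-m_i).
$$
Therefore
$$
-\sum_j\log(nw_j)\le\xi_{n+1}+\sum_{i=1}^r f(m_i,Y_i),\qquad f(m,y)=y-m-m\log\frac ym . \tag{4}
$$

**One Block.** Put $z=1/(1-\beta)$ and $\varphi(x)=\Gamma(x+1)e^xx^{-x}$. A Gamma integral gives
$$
c_m:=\mathbb E\,e^{\beta f(m,S_m)}
=\frac{e^{-\beta m}m^{\beta m}\,\Gamma((1-\beta)m)}{(1-\beta)^{(1-\beta)m}\,\Gamma(m)}
=z\,\frac{\varphi((1-\beta)m)}{\varphi(m)} .
$$
By convexity of $\log\Gamma$, we have $\log x=\log\Gamma(x+1)-\log\Gamma(x)\le(\log\Gamma)'(x+1)$. Thus $\varphi$ is nondecreasing, and $c_m\le z$.

**All Faces.** Almost surely, a composition $(m_1,\dots,m_r)$ of $n$ lists the face lengths exactly when two conditions hold:

- inside each block, the walk stays above the chord of that block;
- the slopes $Y_i/m_i$ increase.

Given the block sums, the blocks are independent and each is exchangeable. Exactly one cyclic shift of a block stays above its chord, namely the shift that starts at the minimum of the walk minus the chord. The first condition therefore has conditional probability $\prod_i1/m_i$.

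In the sum over all compositions with $r$ parts, each of the $r!$ orderings of the slopes contributes equally. Hence
$$
\mathbb E\prod_ie^{\beta f(m_i,Y_i)}
=\sum_{r\ge1}\frac1{r!}\sum_{m_1+\dots+m_r=n}\ \prod_{i=1}^r\frac{c_{m_i}}{m_i}
\le[x^n]\exp\Big(z\sum_{m\ge1}\frac{x^m}m\Big).
$$
The right side is the coefficient of $x^n$ in $(1-x)^{-z}$, which is
$$
\prod_{j=1}^n\Big(1+\frac{z-1}j\Big)\le e^{(z-1)(1+\log n)}.
$$
The variable $\xi_{n+1}$ is independent of the faces, and $\mathbb Ee^{\beta\xi_{n+1}}=z\le e^{z-1}$. Since $z-1=\beta/(1-\beta)$, inequality (4) yields the moment bound.

For $y>L_n$, Markov's inequality with $\beta=1-\sqrt{L_n/y}$ gives the tail bound. For $y\le L_n$ it is trivial. ∎

## C Proofs of Theorems 3.2 and 3.3

The next lemma turns a law near the data into a lower law near the truth.

**Lemma C.1 (Transfer).** Let $G^+\succcurlyeq F$ be finitely supported. For all laws $R,G$ there are laws $R'$ and $G'\preccurlyeq G$ such that
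$$
\mathrm{KL}(R'\|G')\le\mathrm{KL}(R\|G),\quad
\mathrm{KL}(R'\|F)\le\mathrm{KL}(R\|G^+),\quad
B(F,G')\le B(G^+,G).
$$
The last inequality also holds for $H$.

*Proof.* The quantile coupling gives $X\sim G^+$ and $Y\sim F$ with $Y\le X$. Let $K(x,\cdot)$ be the law of $Y$ given $X=x$ at the atoms of $G^+$, and $\delta_x$ elsewhere. This kernel never moves a point up, and it maps $G^+$ to $F$. Take $R'$ and $G'$ to be the images of $R$ and $G$ under $K$, and apply data processing. ∎

We also use a standard fact. If the samples are independent and an event $A$ satisfies $\mathbb P_G(A)\le\alpha$ and $\mathbb P_F(A^c)\le\alpha$, then Cauchy–Schwarz on $A$ and on $A^c$ gives
$$
e^{-nB(F,G)}\le2\sqrt\alpha. \tag{5}
$$

**Proof of Theorem 3.2.** By Theorem 3.1 and a union bound, with probability at least $1-\alpha$ we have $\Lambda_i^\pm\le t$ for all $i$. This event does not involve $T$ and is symmetric under reflection of any coordinate. We may therefore assume that $T$ is nondecreasing in every argument, and treat only the lower endpoint.

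Since $G^-\in\mathcal B$, we have $\inf_{\mathcal B}T\le T(G^-)\le T(F)$. For any $G\in\mathcal B$, inequality (2) with $R=\hat F_i$ gives $B(G_i^+,G_i)\le t/n$. Lemma C.1, applied to each coordinate, then produces $G'\in\mathcal N$ with $T(G')\le T(G)$. This proves (a).

For (b), suppose $\mathbb P_F(\hat T\le T(G))\le\alpha$. Then (5) applies to $A=\{\hat T>T(G)\}$ and contradicts the hypothesis. ∎

**Proof of Theorem 3.3.** After reflections, $\mathcal H$ is closed under lowering coordinates. Put $\Lambda^\pm=\sum_i\Lambda_i^\pm$. By independence the moment bounds multiply, so
$$
\mathbb P(\Lambda^\pm\ge y)\le\exp\big(-(\sqrt y-\sqrt{kL_n})_+^2\big). \tag{6}
$$
If $F\in\mathcal H$, then $G^-\in\mathcal H$, and the statistic in (3) is at most $\Lambda^-$. By (6), the level is at most $\alpha$.

Now let $F$ be arbitrary and $r>t_*/n$. If the test does not reject, some $G\in\mathcal H$ has $\mathrm{KL}(\hat F\|G)\le r$. Lemma C.1 with $R=\hat F$ gives $G'\in\mathcal H$ and $R'$ with $\mathrm{KL}(R'\|G')\le r$ and $\mathrm{KL}(R'\|F)\le\Lambda^+/n$. Thus
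$$
\mathbb P_F(\text{no rejection})\le\mathbb P\big(\Lambda^+\ge nE_F(r)\big). \tag{7}
$$

(a) By (2), $E_F(r)\ge2\Delta-r$. If $n\Delta>t_*$, take $r=\Delta$ in (7) and apply (6). For the explicit condition, use $\log n\le n/y+\log y-1$ with $y=4k/\Delta$ to obtain
$$
t_*\le2kL_n+2\log\tfrac1\alpha\le\tfrac{n\Delta}2+2k\log\tfrac{4ek}\Delta+2\log\tfrac1\alpha .
$$

(b) Apply (5) to the rejection event, and take the infimum over $G\in\mathcal H$.

(c) Here $t_*/n\to r_0$. By (6) and (7), the lower limit of the error exponent is at least $E_F(r)$ for every $r>r_0$.

For the converse, take $r<r_0$, $G\in\mathcal H$ and $R$ with $\mathrm{KL}(R\|G)\le r$ and $\mathrm{KL}(R\|F)<\infty$. Let $A_n$ be the rejection events of any tests with levels $e^{-nr_0}$. Under $R$, the law of large numbers applies to both log-likelihood ratios. For $0<\eta<r_0-r$, it gives
$$
\mathbb P_R(A_n)\le o(1)+e^{n(r+\eta)}\mathbb P_G(A_n)\to0,
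\qquad
\mathbb P_F(A_n^c)\ge(1-o(1))\,e^{-n(\mathrm{KL}(R\|F)+\eta)} .
$$
The upper limit of the exponent is therefore at most $E_F(r)$. Let $r\to r_0$ in both bounds. ∎

## D Proofs for Section 4

**Proof of Corollary 4.1.** Correctness follows from Theorem 3.2(a).

For the sample sizes, replace the two laws by a pair from $\mathcal N$, and let $h'$ be the new difference. On $[0,1]$ we have $\mathsf W_1\le\mathrm{TV}\le\sqrt{2B}$. Hence $\sqrt{8t/n}$ bounds $\|h'-h\|_1$ when $\ell=1$, and bounds $\|h'-h\|_\infty$ when $\ell=2$.

For $\ell=1$, $\Psi$ equals $(\tau-\varepsilon)\mathsf W_2^2$ at the true pair and changes by at most $2\|h'-h\|_1$.

For $\ell=2$, the quantity $\sqrt\tau\|h_+\|_2-\sqrt{1-\tau}\|h_-\|_2$ has the sign of $\Psi$ and is $1$-Lipschitz in $L_2$. At the true pair it equals
$$
\big(\sqrt{\tau(1-\varepsilon)}-\sqrt{(1-\tau)\varepsilon}\big)\,d_{IQ}\ge(\tau-\varepsilon)\,d_{IQ}.
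$$

In both cases the stated condition makes $\Psi$ positive throughout $\mathcal N$. The condition is strict, so it also holds for some $\tau'<\tau$. Thus $\sup_{\mathcal B}\varepsilon^{(\ell)}\le\sup_{\mathcal N}\varepsilon^{(\ell)}\le\tau'<\tau$. ∎

**Proof of Proposition 4.2.** Work on the event used for Theorem 3.2 and drop the index $i$. By (2), $B(\hat F,G^\pm)\le t/(2n)$. Data processing to the indicator of $[0,x]$ gives
$$
\cos\Big(\arcsin\sqrt{\hat F(x)}-\arcsin\sqrt{G^\pm(x)}\Big)\ge e^{-t/(2n)}.
$$
Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, the two angles differ by at most $\delta$. The value $F(x)$ lies between $G^+(x)$ and $G^-(x)$, so its angle is also within $\delta$ of that of $\hat F(x)$. This gives the chain of dominances.

For the Hellinger bound, reflection and data processing through the quantile function reduce to uniform $F$ and a shift $s\in(0,1]$. The affinity is then
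$$
\int_0^{\pi/2-s}\!\sqrt{\sin2u\,\sin(2u+2s)}\,du=\frac12\int_s^{\pi-s}\!\sqrt{\sin^2y-\sin^2s}\,dy .
$$
The last integrand is at least $\sin y-\sin^2s/\sin y$. The affinity is therefore at least
$$
\cos s-\sin^2s\,\log\cot(s/2)\ge1-s^2\log(4/s).
$$
Take $s=2\delta$. ∎

**Proof of Theorem 4.3.** The case $n=1$ is trivial for large $C$. Fix a model, put $x=\log(5k/\alpha)$, and extend its sample to $m=n^2$ i.i.d. points. Let $\tilde F_\lambda$ be the empirical portfolio law of all $m$ points.

Over a class of sets of VC dimension $V$, empirical and true probabilities differ uniformly by at most $C\sqrt{(V+x)/m}$, with probability at least $1-e^{-x}$ (Devroye and Lugosi, 2001). Sublevel sets of portfolios are halfspaces in logarithmic coordinates. Hence, with this probability,
$$
\sup_\lambda\|\tilde F_\lambda-F_\lambda\|_\infty\le\eta:=C'(N+x)/n .
$$

Condition on the unordered collection of $m$ points. The original sample is then distributed as a sample with replacement, conditioned on having no repeated index. This last event has probability at least $1/2$.

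The weights $\lambda$ induce at most $m^{2N}$ weak orderings of the $m$ points, because $q=\binom m2$ hyperplanes in $\mathbb R^N$ produce at most $(2q+1)^N$ sign patterns. Whether there are laws on these points above and below $\tilde F_\lambda$, within a given divergence of $\hat F_\lambda$, depends only on that ordering.

Apply Theorem 3.1 to each ordering with tail probability $m^{-2N}e^{-x}$. Outside an event of probability $4e^{-x}$, every $\lambda$ admits $G^-\preccurlyeq\tilde F_\lambda\preccurlyeq G^+$ with
$$
H^2(\hat F_\lambda,G^\pm)\le\tfrac12\mathrm{KL}(\hat F_\lambda\|G^\pm)\le(L_n+x+2N\log m)/n .
$$
Replace the CDF $G^+$ by $(G^+-\eta)_+$ on $[0,1)$, and modify $G^-$ symmetrically. The new laws bracket $F_\lambda$. Each is within $\eta$ of the old one in total variation, hence also in $H^2$. For large $C$, the triangle inequality gives $H^2(\hat F_\lambda,G^\pm)\le s$.

Take a union bound over the models. The proof of Theorem 3.2(a) now applies, with the triangle inequality for $H$ in place of (2). ∎

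## E Proof of Theorem 5.1

Throughout, $n$ is large, $a=1/100$, and $C$ denotes universal constants. Since $B\ge H^2$, it suffices to bound Hellinger distances from below.

### E.1 A Multiscale Family

Let $D=\lfloor\frac12\log_4n\rfloor$ and $\sigma_j=a2^{-j}/\sqrt n$, so that $\sigma_j\le n^{-1/4}4^{-j}$ for $j\le D$. Split $[0,1)$ into consecutive half-open intervals $I_1,J_1,\dots,I_D,J_D$ with $|I_j|=|J_j|=g_j>0$. For a sign $\kappa$ and $\theta\in[-1,1]^D$, define
$$
1-F_\theta=2\cdot4^{-j}+\theta_j\sigma_j\ \text{ on }I_j,\qquad
1-F_\theta=4^{-j}+\kappa\theta_j\sigma_j\ \text{ on }J_j .
$$

The parameter $\theta_j$ moves mass only among the three endpoints of $I_j$ and $J_j$. Give the label $j$ to mass $4^{-j-1}$ of $F_0$ at each of these points, and the label $0$ to the remaining mass. There is enough mass to do so, and we let $\theta_j$ act on the mass labeled $j$. We reveal the labels, which can only help a test.

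Label $j$ has probability $u_j=\frac34\,4^{-j}$ for every $\theta$. Given this label, the likelihood ratio with respect to $\theta=0$ is $1+\theta_j\zeta_j$, where $\mathbb E_0\zeta_j=0$ and $|\zeta_j|\le8\cdot4^j\sigma_j$. With $v_j=\mathbb E_0\zeta_j^2$, we get
$$
nu_jv_j\le48a^2\le1/128. \tag{8}
$$

**Lemma E.1.** Let $F'$ be any law with $nH^2(F',F_\theta)\le D$, and put $e_j=\sup_{I_j\cup J_j}|F'-F_\theta|$. Then
$$
\sum_j(e_j/\sigma_j)^2\le C\,nH^2(F',F_\theta).
$$
In particular, $1-F'=(1+o(1))(1-F_0)$ uniformly on $[0,1)$.

*Proof.* Let $A_i=I_i\cup J_i$, with the point $1$ added to $A_D$. Put $b_i^2=\int_{A_i}(\sqrt{dF'}-\sqrt{dF_\theta})^2$. Then $\sum_ib_i^2=2H^2$, $b_i\le2^{-D}$ and $F_\theta(A_i)\le5\cdot4^{-i}$. By Cauchy–Schwarz,
$$
\int_{A_i}|dF'-dF_\theta|\le b_i\big(2\sqrt{F_\theta(A_i)}+b_i\big)\le6\cdot2^{-i}b_i .
$$
Summing over the upper tail gives $e_j/\sigma_j\le(6\sqrt n/a)\sum_{i\ge j}2^{j-i}b_i$. Young's convolution inequality proves the first claim. The second follows from $e_j+\sigma_j\le C\sqrt D\,n^{-1/4}4^{-j}$. ∎

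### E.2 General Monotone Nulls: Parts (a) and (c)

**Lemma E.2.** Let $\mathbb P_\theta$, $\theta\in\{\pm1\}^D$, have densities with second moment at most $e^{D/128}$ under a common probability measure. There is a set $\mathcal C\subset\{\pm1\}^D$ with the following property. Every test of level $\alpha$ on $\mathcal C$ has power at most $\alpha+3e^{-D/256}$ at some $\theta$ satisfying
$$
\#\{j:\theta_j>\theta'_j\}\ge D/8\quad\text{for all }\theta'\in\mathcal C, \tag{9}
$$
provided that $D$ is large.

*Proof.* Draw $m=\lceil e^{D/64}\rceil$ independent uniform elements of the cube. By the variance formula for an average, the expected total variation between their mixture and the mixture over the whole cube is at most $\sqrt{e^{D/128}/m}\le e^{-D/256}$.

For independent uniform $\theta,\theta'$, the count in (9) is binomial with mean $D/4$. By Hoeffding's inequality, the expected fraction of $\theta$ violating (9) is at most $me^{-D/32}\le2e^{-D/64}$.

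Fix a draw for which the total variation and this fraction sum to at most $3e^{-D/256}$. Averaging the power over the cube proves the claim. ∎

**Proof of (a).** Use the family of E.1 with $\kappa=1$ and equal $g_j$. By (8), the second moment of the likelihood ratio is $(1+\sum_ju_jv_j)^n\le e^{D/128}$. Take $\mathcal C$ from Lemma E.2 and define the monotone null
$$
\mathcal H_n=\{F':F'\preccurlyeq F_{\theta'}\text{ for some }\theta'\in\mathcal C\}.
$$
If $\theta$ satisfies (9) and $F'\in\mathcal H_n$, then $e_j\ge2\sigma_j$ for at least $D/8$ indices. Lemma E.1 forces $nH^2(F',F_\theta)\ge cD$. ∎

**Proof of (c).** In this proof only, let $D=\lfloor n^{1/3}\rfloor$ and $\sigma=a/\sqrt{nD}$. Let $F_\theta$ put masses $\frac1{2D}\pm\theta_j\sigma$ on the $j$-th of $D$ disjoint pairs of points. Let $P_\theta$ be the law of $(X,X)$ with $X\sim F_\theta$. The second moment of the likelihood ratio is $(1+4a^2D/n)^n\le e^{D/128}$. Take $\mathcal C$ from Lemma E.2 and define the monotone null
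$$
\mathcal H_n=\{(F,G):F\preccurlyeq F_{\theta'}\preccurlyeq G\text{ for some }\theta'\in\mathcal C\}.
$$

Let $\theta$ satisfy (9). Let $P'$ have marginals $(F,G)\in\mathcal H_n$ with witness $\theta'$, and put $\eta=H^2(P',P_\theta)$. The mass of $P'$ off the diagonal is at most $2\eta$. Thus $\|F-G\|_\infty\le2\eta$, and so $\|F-F_{\theta'}\|_\infty\le2\eta$. The masses of $F$ and $F_{\theta'}$ at any point therefore differ by at most $4\eta$.

Suppose $4\eta\le\sigma$. Then at $D/8$ or more points, the masses of $F$ and $F_\theta$ are both at most $1/D$ and differ by at least $\sigma$. Hence $\eta\ge H^2(F,F_\theta)\ge\sigma^2D^2/64$. In all cases,
$$
\eta\ge\min\{\sigma/4,\ \sigma^2D^2/64\}\ge cn^{-2/3}.\qquad∎
$$

### E.3 Violation Ratios: Part (b)

Return to the family of E.1, and let the second model have law $F_0$. Define
$$
\psi(x)=\tau x_+^\ell-(1-\tau)x_-^\ell .
$$

**Lemma E.3.** One can choose $\kappa$, $(g_j)$ and $w>0$ such that, whenever $r^2:=n\big(H^2(F',F_\theta)+H^2(G',F_0)\big)\le D$,
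$$
\Big|\Psi(F',G')-w\sum_j\psi(\theta_j)\Big|\le Cw\,(1+r\sqrt D).
$$

*Proof.* Let $e_j$ be the sum of the errors of $F'$ and $G'$ defined in Lemma E.1. Then $\sum_j(e_j/\sigma_j)^2\le Cr^2$.

*First order.* Take $\kappa=1$ and $g_j\propto\sigma_j^{-1/2}$, so that $w=2g_j^2\sigma_j$ does not depend on $j$. Fubini's theorem gives
$$
\|(F^{(-1)}-G^{(-1)})_+\|_2^2=2\iint_{s<s'}(G(s)-F(s'))_+\,ds\,ds' .
$$
The function $1-F_0$ halves from each of the $2D$ intervals to the next. By Lemma E.1, for any two of the laws involved, the integrand vanishes unless $s$ and $s'$ lie in the same interval. Hence $\Psi(F_\theta,F_0)=w\sum_j\psi(\theta_j)$. Passing to $(F',G')$ changes $\Psi$ by at most
$$
\sum_j2g_j^2e_j=w\sum_je_j/\sigma_j\le Cwr\sqrt D.
$$

*Second order.* Take $\kappa=-1$ and $g_j\propto4^j$, so that $w=g_j^2\sigma_j^24^{-j}$ does not depend on $j$. We use
$$
F^{(-2)}(p)=\int_0^1(p-F(s))_+\,ds.
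$$
This formula shows that $h=F_\theta^{(-2)}-F_0^{(-2)}$ is a sum of trapezoids with disjoint supports. The $j$-th has height $\theta_j\sigma_jg_j$ on $[1-2\cdot4^{-j},\,1-4^{-j}]$, apart from ramps within $\sigma_j$ of the two ends. Therefore
$$
\Psi(F_\theta,F_0)=w\sum_j\psi(\theta_j)+O(wDn^{-1/4}),\qquad\|h\|_2^2\le2wD .
$$
Let $h'$ correspond to $(F',G')$. On $I_j\cup J_j$, all four CDFs exceed $1-3\cdot4^{-j}$. The same formula gives
$$
|h'-h|(p)\le\sum_j2g_je_j\,\mathbf 1\{p>1-3\cdot4^{-j}\}.
$$
Since $g_j\sigma_j=2^j\sqrt w$, it follows that
$$
\|h'-h\|_2^2\le12w\sum_{i,j}2^{-|i-j|}\,\frac{e_i}{\sigma_i}\,\frac{e_j}{\sigma_j}\le Cwr^2 .
$$
Finally, $\Psi$ changes by at most $\|h'-h\|_2(\|h\|_2+\|h'\|_2)\le Cwr\sqrt D$. ∎

**Two Priors.** Let $M=\lceil\log D\rceil$, $y=-M^{-2}$, and $x_i=\frac12(1+\cos\frac{i\pi}M)$ for $0\le i\le M$. Lagrange interpolation gives weights $l_i$ such that $P(y)=\sum_il_iP(x_i)$ for every polynomial $P$ of degree at most $M$.

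The signs of the $l_i$ alternate. Taking $P$ to be the Chebyshev polynomial of $[0,1]$ therefore gives
$$
\sum_i|l_i|=\cosh\big(M\operatorname{arccosh}(1+2M^{-2})\big)\le\cosh2<4.
$$
The measures $\sum_i(l_i)_+\delta_{x_i}$ and $\delta_y+\sum_i(l_i)_-\delta_{x_i}$ have equal moments of orders $0$ to $M$, and their common mass is at most $5/2$. Normalize them to probability laws $\mu_1$ and $\mu_0$ respectively.

The function $\psi(x)-\tau x^\ell$ vanishes on $[0,1]$ and is at most $-(1-2\tau)M^{-2\ell}$ at $y$. Hence
$$
\mathbb E_{\mu_1}\psi-\mathbb E_{\mu_0}\psi\ge\tfrac25(1-2\tau)M^{-2\ell}.
$$
For a law $\mu$ on $\{-1,1\}$, put $\nu_b=\frac\tau2\mu_b+(1-\frac\tau2)\mu$, $b\in\{0,1\}$. Since $\mathbb E_\mu\psi$ can take any value in $[-\tau,\tau]$, we may choose $\mu$ so that
$$
\mathbb E_{\nu_1}\psi=-\mathbb E_{\nu_0}\psi=\gamma\ge\tfrac1{10}\,\tau(1-2\tau)M^{-2\ell}.
$$

**Separation.** Draw the coordinates of $\theta$ independently from $\nu_b$. Since $\gamma^2D\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, the sum $\sum_j\psi(\theta_j)$ is at most $-\gamma D/2$ when $b=0$ and at least $\gamma D/2$ when $b=1$.

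In the first case, Lemma E.3 with $r=0$ puts $(F_\theta,F_0)$ in the null (1). In the second case, every null pair $(F',G')$ satisfies $r^2>D$ or $C(1+r\sqrt D)\ge\gamma D/2$. Thus
$$
\Delta(F_\theta,F_0)\ge\frac{c\gamma^2D}n\ge\frac{c_\tau\log n}{n\,(\log\log n)^{4\ell}} .
$$

**Indistinguishability.** The labels and the second sample have the same law under both priors. Given the labels, the groups of observations with different labels are independent.

For a group of $n_j$ observations, expand the product of the factors $1+\theta_j\zeta_j$ and average over $\theta_j$. The resulting monomials are orthogonal under $\theta=0$. Their coefficients agree under the two priors up to degree $M$, and differ by at most $2$ in higher degrees. The total variation for this group is therefore at most
$$
\Big(\sum_{d>M}\binom{n_j}dv_j^d\Big)^{1/2}.
$$
We have $\mathbb E\binom{n_j}d\le(nu_j)^d/d!$. By Jensen's inequality and (8), the total variation between the two mixtures is at most $D\cdot128^{-M/2}=o(1)$.

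A level-$\alpha$ test rejects with probability at most $\alpha+o(1)$ under the mixture with $b=0$, and hence also under the mixture with $b=1$. Its power is therefore at most $\alpha+o(1)$ at some alternative with the separation displayed above. ∎
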